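# How smoothly the statistical prediction of a game depends on the rationalities of its players

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive Game Theory (PGT) predicts the outcome of a game with a posterior over joint mixed strategies, conditioned on how rational each player is. Logit equilibria bifurcate as the rationalities vary. I ask whether the posterior undergoes corresponding phase transitions, taking it to be the conditional law of the entropic prior given the rationalities. The answer is governed by one integer, $d=\sum_i(|X_i|-2)$, where player $i$ has $|X_i|$ moves.

Let the rationalities be positive and finite, and range over a fixed smooth family of dimension $k<d$. I show that for almost every game the posterior has a unique continuous version on the whole family. Its expectations of smooth functions are of class $C^\gamma$ for every $\gamma<(d-k)/2$. When all players share one rationality, the posterior is Hölder continuous in almost every game if and only if $d\ge2$, and the exponent $(d-1)/2$ is optimal whenever no player contributes more than half of $d$. For two players I also give an explicit condition on the payoffs, chiefly one of rank, under which the posterior is jointly continuous in the rationalities and the payoffs.

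**Keywords:** Noncooperative Games, Quantal Response Equilibrium, Bayesian Statistics, Phase Transitions, Comparative Statics

## 1. Introduction

Suppose a statistician has predicted how some people will play a game. She then learns that they are slightly more rational than she thought, or that their winnings will be taxed at a slightly different rate. She would hope that her prediction needs only a slight revision. In this paper I study when the Bayesian prediction of Wolpert (2008) has that property.

### 1.1 Background

The logit Quantal Response Equilibrium (QRE) of McKelvey and Palfrey (1995) does not have it. As the rationalities vary, QRE's appear and disappear in pairs, so a prediction that follows one of them can be forced to jump. Taxing a player is equivalent to lowering her rationality, and Wolpert et al. (2012) showed that these jumps produce hysteresis under changes of tax rates.

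PGT instead starts from a prior over all joint mixed strategies. It conditions on each player obtaining the expected utility that a logit player of her rationality would obtain against the same opponents. Wolpert (2008) compares the peaks of the resulting posterior with the QRE's, and Wolpert and Bono (2014) develop the framework further. Wolpert (2005) suggests, by analogy with statistical physics, that phase transitions may arise. As far as I know, no one has determined whether they do in the posterior, or even whether it can be normalized at every rationality. There is reason for doubt. Every QRE satisfies the conditioning, and the normalization constant is a density of states, which might diverge or vanish.

The closest mathematical work is of three kinds. Kastner et al. (2007) compute the singularity that a nondegenerate critical point produces in a density of states. Aizenbud and Avni (2016) and Glazer et al. (2022) relate the regularity of the image of a measure to the singularities of the map. Peres and Schlag (2000), following Kaufman (1968), prove smoothness of the image for almost every member of a smooth transversal family of maps, by averaging the squared Fourier transform over the family. (See Geman and Horowitz (1980) for the probabilistic counterpart.) I borrow that averaging strategy. However the map that arises in PGT is singular wherever a player is indifferent among her moves, so it needs its own estimates.

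### 1.2 Approach of this paper

For a typical game and typical rationalities, the posterior lives on a set of dimension $d=\sum_i(|X_i|-2)$. I show that each of those dimensions supplies half a derivative, and that each rationality parameter being varied uses up half a derivative.

Precisely, fix a smooth family of positive rationality vectors of dimension $k<d$. For almost every game, the posterior is then of class $C^\gamma$ on that family for all $\gamma<(d-k)/2$ (Thm. 9). So three moves per player suffice to rule out jumps along a given path of rationalities or tax rates. If the average number of moves exceeds three, the posterior is continuous in all the rationalities at once.

The proof does not classify singularities. It uses the facts that a player's rationality is homogeneous in her utility function and depends on her own strategy only through a linear functional. A separate argument, based on Brouwer's theorem, shows that the normalization constant does not vanish.

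The next section defines the posterior, and Sec. 3 proves the main theorem. In Sec. 4 I show that for a shared rationality the threshold $d\geq2$ is exact, as is the exponent when no player contributes more than half of $d$. Sec. 5 treats an explicit class of two-player games, and Sec. 6 lists what remains open.

### 1.3 Notation

There are $N\ge2$ players, and player $i$ has a finite set $X_i$ of at least two moves. Put
$$n_i=|X_i|-1,\qquad D=\sum_i n_i,\qquad d=D-N .$$
The joint mixed strategies $q=(q_i)$ form a product of simplices $\Delta$ of dimension $D$. I identify $q_{-i}$ with the product distribution of the other players when convenient. A **game** is a list $u=(u^i)$ of utility functions, and "almost every game" refers to Lebesgue measure. For $b\in(0,\infty)^N$, $b\circ u$ is the game $(b_iu^i)$.

Let $T_i\subset\mathbb R^{X_i}$ be the vectors whose entries sum to zero, and $T=\prod_iT_i$. The **environment** of player $i$ is the vector $U^i(x_i)=\sum_{x_{-i}}u^i(x)q_{-i}(x_{-i})$, and $\xi_i(q)$ is its orthogonal projection to $T_i$. She is **indifferent** if $\xi_i(q)=0$.

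The logit distribution of a vector $f$ is $\mathcal L(f)\propto e^{f}$, and the **Boltzmann utility** is $K(f,c)=f\cdot\mathcal L(cf)$. The entropic prior has density proportional to $w(q)=e^{\alpha S(q)}$, where $S$ is Shannon entropy. This density is bounded above and away from zero.

I write $\mathrm i=\sqrt{-1}$, and $H^s$ for the $L^2$ Sobolev space. The letters $c,C$ in inequalities denote positive constants that may change from line to line.

## 2. Mathematical Background

### 2.1 The rationality map

For nonconstant $f$, $K(f,\cdot)$ is an increasing analytic bijection from $\mathbb R$ to $(\min f,\max f)$. Its $l$'th derivative at $c$ is the $(l+1)$'th cumulant of $f$ under $\mathcal L(cf)$. The likelihood of Wolpert (2008) restricts $q$ to
$$\mathscr I_b=\{q\in\Delta:\ q_i\cdot\xi_i(q)=K(\xi_i(q),b_i)\ \ \forall i\}.$$
If $q$ is interior and player $i$ is not indifferent, the $i$'th equation has a unique solution $b_i=B_i(q)$, her **rationality**. It is positive exactly when $q_i\cdot\xi_i>0$.

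Let $\Omega$ be the open set of interior $q$ where all the rationalities are defined and positive. On $\Omega$ the map $\Lambda=(\ln B_1,\dots,\ln B_N)$ is analytic. Note that $B_i$ depends on the game only through $u^i$, and that multiplying $u^i$ by $c>0$ divides $B_i$ by $c$.

### 2.2 The posterior

The set $\mathscr I_b$ is cut out by $N$ equations and typically has volume zero, so one must say how to condition on it. I use the ordinary conditional law of the prior given the value of $B$.

**Definition 1** *Let $J=\sqrt{\det(d\Lambda\,d\Lambda^{\mathsf T})}$, and let $\mathcal H^d$ be Hausdorff measure. Define a measure on $\Delta$ by*
$$\nu_{u,b}(\phi)=\int_{\{q\in\Omega\,:\,B(q)=b,\ J(q)>0\}}\frac{\phi\,w}{J}\,d\mathcal H^d .$$
*The **posterior** is $P(\cdot\mid\mathscr I_b)=\nu_{u,b}/\nu_{u,b}(1)$, whenever $0<\nu_{u,b}(1)<\infty$.*

Rescaling the game only translates $\Lambda$, so
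$$\nu_{u,b}=\nu_{b\circ u,\mathbf 1}.\tag{1}$$
Write $\rho_\phi(\tau)=\nu_{u,e^\tau}(\phi)$ for $\tau\in\mathbb R^N$, and $Z=\rho_1$.

Suppose the image under $\Lambda$ of volume on $\Omega$ is absolutely continuous. By Sard's theorem, $J$ cannot vanish identically on a component of $\Omega$. By analyticity, $J>0$ almost everywhere. The coarea formula then shows that $\rho_\phi$ is the density of the image under $\Lambda$ of $\phi\,w\,dq$ restricted to $\Omega$. I will use this without further comment.

**Definition 2** *Let $M\subset(0,\infty)^N$ be a smooth submanifold. A **continuous version** of the posterior on $M$ is a weakly continuous family $(P_b)_{b\in M}$ of probability measures that equals $P(\cdot\mid\mathscr I_b)$ for almost every $b\in M$. It is **of class $C^\gamma$** if $b\mapsto P_b(\phi)$ is locally in the Hölder class $C^\gamma$ for every smooth $\phi$ on $\Delta$.*

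A continuous version is unique if it exists. It satisfies $P_b(\mathscr I_b)=1$ for every $b\in M$, because the set of pairs $(q,b)$ with $q\in\mathscr I_b$ is closed.

### 2.3 Definable sets

Call a set or function **definable** if it can be described by a first-order formula over the reals using arithmetic, order and $\exp$. By Wilkie (1996) this structure is o-minimal. I use three consequences (van den Dries (1998)):

- Every definable set is a finite union of $C^1$ cells, which can be chosen so that given definable functions are $C^1$ on each.
- Every definable family of nonempty sets has a definable selection.
- If all fibers of a definable map have dimension at least (at most) $m$, then its domain has dimension at least (at most) $m$ plus that of its image.

## 3. The smoothness of the posterior

In this section $\mathbb E$ denotes expectation over games with independent standard Gaussian payoffs.

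### 3.1 A single player

Fix a player $i$ and write $n=n_i$. For a unit vector $\omega\in T_i$ put $\psi_\omega(\tau)=K(\omega,e^\tau)$. This is an increasing diffeomorphism from $\mathbb R$ to $(0,\max\omega)$. If $\xi_i=r\omega$ with $r>0$, then wherever $B_i>0$,
$$\ln B_i=\psi_\omega^{-1}(q_i\cdot\omega)-\ln r.\tag{2}$$
The first lemma will handle the first term of Eq. 2, and the second lemma the second term.

**Lemma 3** *For every $s\ge0$, the operator $h\mapsto(h\circ\psi_\omega)\psi_\omega'$ is bounded on $H^s(\mathbb R)$, uniformly in $\omega$.*

**Proof** Let $g(x)=\max\omega-\omega(x)\in[0,2]$, so that $\mathcal L(c\omega)(x)\le e^{-cg(x)}$ for $c>0$. Cumulants of order at least two are invariant under translation. By Jensen's inequality, the $(l+1)$'th cumulant of $g$ is at most a constant times its $(l+1)$'th moment in modulus. Hence for $l\ge1$,
$$|c^l\partial_c^lK(\omega,c)|\le C_l\sum_x g(x)\,(cg(x))^l e^{-cg(x)}.$$
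With $c=e^\tau$, each nonzero summand is $g(x)$ times a translate of one fixed function in $L^2\cap L^\infty$. So each derivative $\psi_\omega^{(l)}$, $l\ge1$, is bounded in $L^2\cap L^\infty$ uniformly in $\omega$.

Let $s$ be an integer. The $s$'th derivative of $(h\circ\psi_\omega)\psi_\omega'$ has the leading term $h^{(s)}(\psi_\omega)(\psi_\omega')^{s+1}$. A change of variables bounds its $L^2$ norm by $C\|h^{(s)}\|_2$. Each other term is $h^{(j)}(\psi_\omega)$ with $j<s$, times a nonempty product of derivatives of $\psi_\omega$. These terms are bounded in $L^2$ because $\|h^{(j)}\|_\infty\le C\|h\|_{H^s}$. Interpolation gives the remaining values of $s$. **QED.**

**Lemma 4** *Let $r\omega$ and $r'\omega'$ be jointly Gaussian standard vectors in $\mathbb R^n$, written in polar coordinates, with cross-covariance $\cos\theta$ times the identity, where $0<\theta\le\pi/2$. For all real $\lambda$ and all functions $f_1,f_2$ on the sphere,*
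$$\Big|\mathbb E\big[(r'/r)^{\mathrm i\lambda}f_1(\omega)\overline{f_2(\omega')}\big]\Big|\le2^ne^{-|\lambda|\theta/2}\|f_1\|\,\|f_2\|,$$
*where the norms are in $L^2$ of the uniform probability measure.*

**Proof** Substitute $r=Re^{-t/2}$ and $r'=Re^{t/2}$ in the Gaussian density and integrate out $R$. The joint density of $(\omega,\omega',t)$ is then a constant times $(\cosh t-a)^{-n}$, where $a=\cos\theta\;\omega\cdot\omega'\le\cos\theta$. For real $t$ and $|v|\le\theta/2$,
$$\operatorname{Re}\big(\cosh(t+\mathrm iv)-a\big)-\tfrac12(\cosh t-a)\ \ge\ \cos\tfrac\theta2-\tfrac12-\tfrac12\cos\theta\ =\ \cos\tfrac\theta2-\cos^2\tfrac\theta2\ \ge\ 0 .$$
So we may shift the contour to $\operatorname{Im}t=\pm\theta/2$, obtaining
$$\Big|\int e^{\mathrm i\lambda t}(\cosh t-a)^{-n}dt\Big|\le2^ne^{-|\lambda|\theta/2}\int(\cosh t-a)^{-n}dt .$$
The expectation is therefore at most $2^ne^{-|\lambda|\theta/2}\,\mathbb E|f_1(\omega)f_2(\omega')|$ in modulus. Now apply Cauchy–Schwarz. **QED.**

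**Proposition 5** *Let $\phi\in L^2(\Delta)$ be complex-valued and not depend on $u^i$. Put $F(\lambda)=\int_{\{B_i>0\}}\phi\,B_i^{\mathrm i\lambda}\,dq$. Averaging over $u^i$,*
$$\mathbb E\int(1+|\lambda|)^{D-1}|F(\lambda)|^2\,d\lambda\le C\|\phi\|_2^2 .$$

**Proof** Write $p=q_i$, $y=q_{-i}$ and $\xi_i=r(y)\omega(y)$. By Eq. 2,
$$F(\lambda)=\int r(y)^{-\mathrm i\lambda}f_y(\omega(y),\lambda)\,dy,\qquad f_y(\omega,\lambda)=\int_{\{p\cdot\omega>0\}}\phi(p,y)\,e^{\mathrm i\lambda\psi_\omega^{-1}(p\cdot\omega)}\,dp .$$

First consider the player's own strategy. Let $h_{y,\omega}$ be the density of the image of $\phi(p,y)\,dp$ under $p\mapsto p\cdot\omega$. Its Fourier transform is the restriction of the Fourier transform of $\phi(\cdot,y)$ to the line through $\omega$. Plancherel's theorem in polar coordinates, together with the trivial $L^1$ bound at frequencies below one, gives
$$\int\|h_{y,\omega}\|^2_{H^{(n-1)/2}}\,d\omega\le C\|\phi(\cdot,y)\|_2^2 .$$
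Moreover $f_y(\omega,\cdot)$ is the Fourier transform of $(h_{y,\omega}\circ\psi_\omega)\psi_\omega'$. So by Lemma 3,
$$\iint(1+|\lambda|)^{n-1}\|f_y(\cdot,\lambda)\|^2\,d\lambda\,dy\le C\|\phi\|_2^2.\tag{3}$$

Next consider the strategies of the others. View $y\ne y'$ as nonnegative vectors in $\mathbb R^{X_{-i}}$, and let $\theta(y,y')$ be the angle between them. The vectors $\xi_i(y)/|y|$ and $\xi_i(y')/|y'|$ satisfy the hypothesis of Lemma 4 with this angle. Dividing by $|y|$ and $|y'|$ only changes a phase, so
$$\mathbb E|F(\lambda)|^2\le2^n\iint e^{-|\lambda|\theta(y,y')/2}\|f_y(\cdot,\lambda)\|\,\|f_{y'}(\cdot,\lambda)\|\,dy\,dy' .$$
A probability vector, and hence each of its marginals, is a Lipschitz function of its direction. So $\theta(y,y')$ is at least a constant times the distance from $y$ to $y'$ in the $(D-n)$-dimensional product of simplices. It follows that
$$\int e^{-|\lambda|\theta(y,y')/2}\,dy'\le C(1+|\lambda|)^{-(D-n)} .$$
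Bounding the product of the two norms by the mean of their squares gives
$$\mathbb E|F(\lambda)|^2\le C(1+|\lambda|)^{-(D-n)}\int\|f_y(\cdot,\lambda)\|^2\,dy .$$
Multiply by $(1+|\lambda|)^{D-1}$, integrate, and use Eq. 3. **QED.**

### 3.2 All the players

**Proposition 6** *Let $0\le s<d/2$. For almost every game the image under $\Lambda$ of volume on $\Omega$ is absolutely continuous. For every bounded measurable $\phi$,*
$$\mathbb E\|\rho_\phi\|^2_{H^s(\mathbb R^N)}\le C\sup|\phi|^2 .$$

**Proof** The Fourier transform of the image of $\phi\,w\,dq$ is
$$\widehat\rho(\lambda)=\int\phi\,w\prod_j\mathbf 1\{B_j>0\}\,B_j^{\mathrm i\lambda_j}\,dq .$$
On the region where $|\lambda_i|$ is the largest coordinate,
$$(1+|\lambda|)^{2s}\le C(1+|\lambda_i|)^{D-1}(1+|\lambda_{-i}|)^{2s-D+1}.$$
Fix $\lambda_{-i}$ and the utility functions of the other players. The factors with $j\neq i$ have modulus at most one and do not involve $u^i$, so they can be absorbed into the function of Prop. 5. This region therefore contributes to $\mathbb E\int(1+|\lambda|)^{2s}|\widehat\rho|^2d\lambda$ at most
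$$C\sup|\phi|^2\int_{\mathbb R^{N-1}}(1+|\lambda_{-i}|)^{2s-D+1}\,d\lambda_{-i}.$$
The integral is finite because $2s<D-N$. Sum over $i$. The case $\phi=1$, $s=0$ gives absolute continuity, and hence identifies $\widehat\rho$ as the transform of $\rho_\phi$. **QED.**

### 3.3 The normalization constant does not vanish

The existence of a QRE is not enough to make $Z$ positive, since some player may be indifferent there. So I embed the QRE in a larger family. For $V,z\in T_i$ put
$$R(V,z)=\mathcal L(V)+|V|^2z-(z\cdot V)V .$$
The entries of $R(V,z)$ sum to one, $R(V,z)\cdot V=K(V,1)$, and $R(0,z)$ is uniform.

For $z\in T$, call a point $q$ of the affine hull of $\Delta$ a **$z$-equilibrium** if $q_i=R(\xi_i(q),z_i)$ for all $i$. Call it **degenerate** if some player is indifferent. Let $\mathcal E$ be the set of games that have a degenerate $z$-equilibrium for all $z$ in some nonempty open set.

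**Lemma 7** *If $b\circ u\notin\mathcal E$, then $\operatorname{vol}\Lambda^{-1}(A)\ge c\operatorname{vol}A$ for all Borel sets $A$ in some neighborhood of $\ln b$.*

**Proof** By rescaling, take $b=\mathbf 1$. For $b'$ near $\mathbf 1$ and small $z$, the map $q\mapsto(R(b_i'\xi_i(q),z_i))_i$ sends $\Delta$ into a fixed compact subset of its interior. By Brouwer's theorem it has a fixed point.

Since $u\notin\mathcal E$, we can choose a small $z^0$ for which there is no degenerate $z^0$-equilibrium. By compactness, for $(b',z)$ close to $(\mathbf 1,z^0)$ every fixed point has all $|\xi_i|$ bounded away from zero. Such a fixed point satisfies $B(q)=b'$. So all these fixed points lie in one compact set $\Gamma\subset\Omega$.

Put $V_i=B_i(q)\xi_i(q)$, and define a smooth map $\Omega\times\mathbb R^N\to\mathbb R^N\times T$ by
$$\Theta(q,a)=\Big(\Lambda(q),\ \big(|V_i|^{-2}(q_i-\mathcal L(V_i)+a_iV_i)\big)_i\Big).$$
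If $q$ is a fixed point for $(b',z)$ and $a_i=z_i\cdot V_i$, then $\Theta(q,a)=(\ln b',z)$. So the product of $A$ with a fixed ball around $z^0$ is covered by the image of $(\Gamma\cap\Lambda^{-1}(A))\times[-C,C]^N$. Both spaces have dimension $D+N$, and the Jacobian of $\Theta$ is bounded on $\Gamma\times[-C,C]^N$. Comparing volumes proves the claim. **QED.**

**Lemma 8** *The set $\mathcal E$ is a finite union of $C^1$ manifolds, each of codimension at least $d+1$ in the space of games.*

**Proof** The set $\mathcal E$ is definable. Suppose it is nonempty, of dimension $m$. The pairs $(u,z)$ such that $u\in\mathcal E$ has a degenerate $z$-equilibrium form a definable set of dimension $m+D$.

By Sec. 2.3, this set contains a product $\mathcal E_0\times O$ of an $m$-dimensional $C^1$ manifold and an open box, on which we can select such an equilibrium $q(u,z)$ definably. We may assume that $V=(\xi_i(q))_i$ is $C^1$ there, and that the nonempty set $I=\{i:V_i=0\}$ is constant. Put $D_I=\sum_{i\in I}n_i$.

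Then $V(u,z)$ lies in the subspace $T^0=\{V\in T:V_i=0\ \forall i\in I\}$, and it solves
$$G(u,z,V)\triangleq\xi\big(R(V,z);u\big)-V=0 .$$
Fix $u\in\mathcal E_0$. For $z\in O$, let $W_z\subset T$ be the orthogonal complement of $\partial_VG(T^0)$ at this solution. It has dimension at least $D_I$.

Differentiate $G=0$ along a tangent vector $\dot u$ of $\mathcal E_0$, and pair the result with $\zeta\in W_z$. This gives $\sum_i\zeta_i\cdot\xi_i(q;\dot u)=0$. In other words, the game
$$\Xi(z,\zeta)=\big(\zeta_i\otimes q_{-i}\big)_i$$
is normal to $\mathcal E_0$ at $u$. The pairs $(z,\zeta)$ with $0\neq\zeta\in W_z$ form a definable set of dimension at least $D+D_I$. It remains to bound the fibers of $\Xi$.

The value of $\Xi$ determines $\zeta$, by summing over $x_{-i}$. It also determines $q_{-i}$ whenever $\zeta_i\ne0$. So it determines $q$ if at least two of the $\zeta_i$ are nonzero.

Suppose instead that only $\zeta_i$ is nonzero. Since $\xi_i$ does not depend on $q_i$, we have $\partial G_i/\partial V_i=-\mathrm{Id}$. So $\zeta\in W_z$ forces $i\in I$, which makes $q_i$ uniform. Again $q$ is determined.

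In both cases $V=\xi(q;u)$ is determined as well. For $j\notin I$, the equation $q_j=R(V_j,z_j)$ then fixes the component of $z_j$ orthogonal to $V_j$. So the fibers have dimension at most $D_I+N-|I|$. The normal space therefore has dimension at least $D-N+|I|\ge d+1$. **QED.**

### 3.4 The main theorem

**Theorem 9** *Let $M\subset(0,\infty)^N$ be a smooth submanifold of dimension $k$, with $1\le k<d$. For almost every game the posterior has a continuous version on $M$, and that version is of class $C^\gamma$ for every $0<\gamma<(d-k)/2$.*

**Proof** Use the coordinates $\tau=\ln b$. Continuous versions are unique, so it suffices to treat each member $M_0$ of a countable cover of $M$ by small coordinate balls. Choose a ball of vectors $\eta$, in a complementary subspace, so that $(\tau,\eta)\mapsto\tau+\eta$ is a diffeomorphism near the closure of the product. (If $k=N$, only $\eta=0$ occurs.)

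By Eq. 1, the game $u$ on the slice $M_0+\eta$ has the same measures $\nu$ as the game $e^\eta\circ u$ on $M_0$. So by Fubini's theorem, a measurable property of those measures holds on $M_0$ for almost every game if it holds on the slice for almost every pair $(u,\eta)$.

*Upper bounds.* Fix $s<d/2$. Let $\phi_j$, $j\in\mathbb Z^D$, be the Fourier exponentials of a cube containing $\Delta$ in its interior, with $\phi_0=1$. By Prop. 6, for almost every game
$$\sum_j(1+|j|)^{-D-1}\|\rho_{\phi_j}\|^2_{H^s(\mathbb R^N)}<\infty .$$
Local Sobolev spaces are invariant under diffeomorphisms, and Plancherel's theorem gives $\int\|\rho\|^2_{H^s(M_0+\eta)}\,d\eta\le C\|\rho\|^2_{H^s(\mathbb R^N)}$. Hence for almost every game
$$\sum_j(1+|j|)^{-D-1}\|\rho_{\phi_j}\|^2_{H^s(M_0)}<\infty.\tag{4}$$
This step uses only $d\ge1$.

*Lower bound.* For each $\eta$, consider the games $u$ with $e^\tau\circ u\in\mathcal E$ for some $\tau\in M_0+\eta$. They form a $C^1$ image of $M_0\times\mathcal E$, which is null by Lemma 8.

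For a fixed game, cover $\{\tau:e^\tau\circ u\notin\mathcal E\}$ by countably many of the neighborhoods in Lemma 7. For almost every game, $Z$ exceeds a positive constant almost everywhere on each of them. The same bounds then hold almost everywhere on almost every slice. Thus, for almost every game, $Z$ is locally essentially bounded away from zero on $M_0$.

*Conclusion.* Take $\gamma+k/2<s<d/2$. By Eq. 4 and the Sobolev embedding, off a single null subset of $M_0$ each $\rho_{\phi_j}$ agrees with a $C^\gamma$ function. The norms of these functions grow at most polynomially in $j$. A smooth $\phi$ has a rapidly convergent expansion in the $\phi_j$, so off that null set $\rho_\phi$ also agrees with a $C^\gamma$ function. By the lower bound, so does $\rho_\phi/Z$.

Smooth functions are dense in $C(\Delta)$, and the probability measures on $\Delta$ form a weakly compact set. So the posterior extends from the complement of the null set to a continuous version, which is of class $C^\gamma$. Finally let $\gamma$ increase to $(d-k)/2$ along a sequence. **QED.**

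The proof applies to any fixed prior density that is bounded above and away from zero.

The theorem covers the main quantities one computes in PGT. The predictive distribution over joint moves is $P_b(q(x))$, which is also the Bayes optimal prediction under quadratic loss. The likelihood of independently observed joint moves $x^1,\dots,x^m$ is $P_b(\prod_lq(x^l))$. Both are expectations of polynomials. So for almost every game they are continuously differentiable in a shared rationality once $d\ge4$, and in the whole vector $b$ once $d\ge N+3$.

## 4. The phase transitions that remain

Now let the rationalities vary along a ray, $M=\{t\beta:t>0\}$ with $\beta\in(0,\infty)^N$. A shared rationality is the case $\beta=\mathbf 1$. The singularity used below is of the type computed by Kastner et al. (2007). The task is to realize it in a game and to show that it survives normalization.

**Theorem 10** *In each case below there is a nonempty open set of games, for almost all of which the stated conclusion holds on $M$.*

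*i) If $d=0$, the posterior has no continuous version.*

*ii) If $d=1$, it has no version of class $C^\gamma$ for any $\gamma>0$.*

*iii) If $d\ge2$ and $|X_i|-2\le d/2$ for all $i$, its continuous version is not of class $C^\gamma$ for any $\gamma>(d-1)/2$.*

**Proof** By Eq. 1 we may take $\beta=\mathbf 1$.

*The game.* Single out a move of each player, with indicator vector $e_1$, and let $y_i$ be its probability. Let $T_i'\subset T_i$ be the vectors that vanish at that move, and let $p_i$ be the projection of $q_i$ to $T_i'$. Then $(y,p)$ are affine coordinates on $\Delta$, and $p$ has $d$ components. Let $q^*$ be the point with $p=0$ and all $y_i=3/4$.

Put $\ell_i(y)=\ln[n_iy/(1-y)]$. At $3/4$ the values of $\ell_i,\ell_i',\ell_i''$ are all positive. With player indices taken modulo $N$, define
$$\mu_i=\frac{\ell_i'(3/4)}{\ell_i(3/4)},\qquad a_i(y)=\ell_i(3/4)\big[1+\mu_{i+1}(y-3/4)\big].$$
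Consider the game with environments $U^i=a_i(y_{i+1})e_1+\epsilon Y_i$. Here $Y_i$ is an affine function of $q_{-i}$, with values in $T_i'$, that vanishes at $q^*$.

For $\epsilon=0$ we have $B_i=\ell_i(y_i)/a_i(y_{i+1})$. By symmetry among the remaining moves, the derivative of $K$ along $T_i'$ vanishes at multiples of $e_1$. Hence, through second order at $q^*$,
$$\Lambda_i=\ln\ell_i(y_i)-\ln a_i(y_{i+1})+\epsilon\,p_i\cdot Y_i/v_i+O(\epsilon^2|Y_i|^2),$$
where $v_i=\partial_cK(a_i(3/4)e_1,c)|_{c=1}>0$.

At $q^*$ we have $\Lambda=0$ and $d\Lambda_i=\mu_i\,dy_i-\mu_{i+1}\,dy_{i+1}$. The range of $d\Lambda$ is the sum-zero hyperplane. So near $q^*$ the set $\Sigma=\{\Lambda_1=\dots=\Lambda_N\}$ is a manifold of dimension $d+1$. Its tangent space at $q^*$ is given by $dy_i=t/\mu_i$, with $t$ and $p$ free.

The function $h=\frac1N\sum_i\Lambda_i$ is critical at $q^*$. On that tangent space, $N$ times its Hessian is
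$$At^2+2\epsilon\sum_ip_i\cdot Y_i/v_i+O\Big(\epsilon^2\sum_i|Y_i|^2\Big),\qquad A=\sum_i\frac{\ell_i''(3/4)}{\mu_i^2\,\ell_i(3/4)}>0.\tag{5}$$

In case (ii), let player 1 be the one with three moves. Take $Y_1$ to be $y_2-3/4$ times a unit vector of $T_1'$.

In case (iii), list orthonormal coordinates for $p$ player by player. Let $Q$ be the adjacency matrix of the graph that joins coordinate $j$ to coordinate $j+\lfloor d/2\rfloor$ modulo $d$. This graph is a perfect matching or an odd cycle, so $Q$ is nonsingular. By hypothesis, no edge joins two coordinates of the same player. So we may take $Y_i=v_i(Qp)_i$.

In both cases the form in Eq. 5 is nondegenerate and indefinite for small $\epsilon>0$. In case (i) it is just $At^2$. Nondegenerate critical points persist under perturbation. So for every game in a neighborhood of this one, $h|_\Sigma$ has a critical point of the same type. I still call it $q^*$, and write $\tau^*$ for its value.

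*Cases (ii) and (iii).* Parametrize the ray by $b=e^\tau\mathbf 1$. Let $\phi$ be smooth and supported near $q^*$, with $\phi(q^*)=1$. On the ray, $\rho_\phi$ is the density of the image under $h|_\Sigma$ of $\phi$ times a smooth positive density on $\Sigma$. By stationary phase, as $\lambda\to+\infty$,
$$\widehat{\rho_\phi}(\lambda)\sim\kappa\,e^{\mathrm i\lambda\tau^*}\lambda^{-(d+1)/2},\qquad\kappa\ne0 .$$
Take a nonzero smooth $\chi\ge0$ supported in $(1,2)$. Then
$$\int\rho_\phi(\tau^*+t/L)\,\widehat\chi(t)\,dt=\int\chi(\lambda/L)\,e^{-\mathrm i\lambda\tau^*}\widehat{\rho_\phi}(\lambda)\,d\lambda$$
has exact order $L^{-(d-1)/2}$ as $L\to\infty$. All moments of $\widehat\chi$ vanish. So if $\rho_\phi$ agreed almost everywhere near $\tau^*$ with a $C^\gamma$ function, the left side would be $O(L^{-\gamma})$. This is impossible for $\gamma>(d-1)/2$.

It remains to account for the normalization. The Hessian is indefinite, so the level set $\{h=\tau^*\}$ in $\Sigma$ contains a regular point. For a small bump function $\tilde\phi\geq0$ around that point, $\rho_{\tilde\phi}$ is smooth and positive near $\tau^*$.

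Suppose a version $P_\tau$ of class $C^\gamma$ exists, with $\gamma>(d-1)/2$. If $P_{\tau^*}(\tilde\phi)=0$, then almost everywhere near $\tau^*$
$$Z=\rho_{\tilde\phi}/P_\tau(\tilde\phi)\ge c\,|\tau-\tau^*|^{-\min(\gamma,1)} .$$
But by Eq. 4, for almost every game $Z$ is locally in $H^s$ on the ray for all $s<1/2$. It is therefore locally in $L^r$ for every finite $r$, which contradicts this bound. So $P_{\tau^*}(\tilde\phi)>0$. Then $\rho_\phi=\rho_{\tilde\phi}\,P_\tau(\phi)/P_\tau(\tilde\phi)$ agrees almost everywhere near $\tau^*$ with a $C^\gamma$ function, which we have excluded.

*Case (i).* Here every point of $\Omega$ with $B=b$ is a QRE. In the unperturbed game all the $\ell_i$ equal one function $\ell$, and all the $a_i$ equal its tangent line $a$ at $3/4$. At $b=\mathbf 1$ the QRE equations are $\ell(y_i)=a(y_{i+1})$. Both functions are increasing, so all the $y_i$ equal a common zero of $\ell-a$.

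The function $\ell-a$ is strictly convex on $[1/2,1)$ and strictly concave on $(0,1/2]$, and it tends to $-\infty$ at $0$. So apart from $3/4$ it has exactly one zero. That zero is simple and lies below $1/2$. The corresponding QRE lies in $\Omega$, and $\det d\Lambda$ there is a nonzero multiple of $(\ell')^N-(a')^N\neq0$.

By compactness, for nearby games and $\tau$ near $0$, every QRE is close to one of these two. Near the regular one there is exactly one QRE, whose weight is bounded above and below. Near $q^*$ there are none for $\tau<\tau^*$. For $\tau>\tau^*$ there are two, with weights of order $(\tau-\tau^*)^{-1/2}$. So the posterior probability of a neighborhood of $q^*$ jumps from $0$ to $1$ at $\tau^*$. **QED.**

Together, Thms. 9 and 10 show that the posterior is Hölder continuous in a shared rationality, for almost every game, exactly when $d\ge2$.

**Example 1** *Consider two players with a shared rationality. In $2\times2$ games the posterior can jump. In $3\times2$ games it can fail to be Hölder continuous. In almost every $3\times3$ game it is Hölder continuous of every order below $1/2$, and that exponent is optimal. In almost every $4\times3$ game it is continuous even when the two rationalities vary independently.*

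## 5. Varying the utility functions

Thm. 9 does not identify any particular game to which it applies. For two players one can do so, and can let the payoffs vary as well. The proof combines the simplest case of the oscillatory integral bound of Hörmander (1973) with a rank condition on a pencil, a device familiar from the circle method (Birch (1962)).

Let $A_i(p,p')=\sum_xu^i(x)p(x_1)p'(x_2)$, a bilinear form on $T_1\times T_2$. Let $\mathcal R$ be the open set of games satisfying two conditions:

- Every nontrivial real combination of $A_1$ and $A_2$ has rank at least five.
- Uniform play by both players is not a Nash equilibrium.

If both players have at least seven moves, the forms of rank at most four have codimension at least four. So $\mathcal R$ then contains almost every game.

**Theorem 11** *For every $u\in\mathcal R$ the posterior has a continuous version $P_{u,b}$ on $(0,\infty)^2$. The map $(u,b)\mapsto P_{u,b}$ is weakly continuous on $\mathcal R\times(0,\infty)^2$.*

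**Proof** Put $g_i=q_i\cdot\xi_i-K(\xi_i,b_i)$ and $v_i=-\partial g_i/\partial\ln b_i\geq 0$. Both $K(\xi_i,b_i)$ and $v_i$ depend on $q$ only through the opponent's strategy, and $w$ is a product. So for continuous $\phi=\phi_1(q_1)\phi_2(q_2)$,
$$\int\phi\,w\,v_1v_2\,e^{\mathrm i\lambda\cdot g}\,dq=\iint f_1(p)f_2(p')\,e^{\mathrm i(\lambda_1A_1+\lambda_2A_2)(p,p')}\,dp\,dp' ,$$
where $p,p'$ are the deviations from uniform play. The functions $f_1,f_2$ have bounded support, and are bounded uniformly in $\lambda$ and locally uniformly in $(u,b)$.

The form in the exponent has five singular values that are at least $c|\lambda|$. Apply Plancherel's theorem in the corresponding five pairs of coordinates, holding the others fixed. This bounds the integral by $C(1+|\lambda|)^{-5/2}$, which is integrable on $\mathbb R^2$. So the image of $\phi\,w\,v_1v_2\,dq$ under $g$ has a density that is jointly continuous in its argument and in $(u,b)$. Let $\bar\nu_{u,b}(\phi)$ be its value at the origin.

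For continuous $\chi$ of compact support,
$$\int\chi(\tau)\,\bar\nu_{u,e^\tau}(\phi)\,d\tau=\lim_{\epsilon\to0}\int\phi\,w\Big[\int\chi(\tau)\prod_i\frac{v_i\mathbf 1\{|g_i|<\epsilon\}}{2\epsilon}\,d\tau\Big]dq=\int_\Omega\phi\,w\,\chi(\Lambda)\,dq .$$
To see the last step, change variables from $\tau_i$ to $g_i$. The bracket is bounded by $\sup|\chi|$. It tends to $\chi(\Lambda(q))$ on $\Omega$, and to zero at the other interior points.

Thus $\bar\nu_{u,b}(\phi)=\nu_{u,b}(\phi)$ for almost every $b$. Sums of product functions are dense in $C(\Delta)$, so $\bar\nu_{u,b}$ extends to a jointly weakly continuous family of finite positive measures.

To normalize it, note that $\mathcal R$ is invariant under $u\mapsto b\circ u$. By Lemma 7 it suffices to show that $\mathcal R$ is disjoint from $\mathcal E$. Consider a $z$-equilibrium at which player 1 is indifferent. Then $q_1$ is uniform, so $V_2=\xi_2(q)$ does not depend on $z$.

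If $V_2=0$, then $q_2$ is uniform too, and uniform play is a Nash equilibrium. That is excluded. Otherwise $z_2\mapsto R(V_2,z_2)$ is an affine map onto a hyperplane of the affine hull of player 2's simplex. Since $A_1$ has rank at least two, $\xi_1$ does not vanish identically on that hyperplane. So such $z$ lie in a proper affine subspace. The same argument applies to player 2, and hence $u\notin\mathcal E$. **QED.**

## 6. Other questions about the posterior

Several issues are not settled here. For $k\ge2$ I do not know whether the condition $k<d$, or the exponent $(d-k)/2$, is optimal. In particular, I do not know whether the posterior of almost every $3\times3$ game is continuous in both rationalities at once. For $d=1$, Thm. 10 rules out Hölder continuity but not continuity itself. The optimal exponent is also open when $d\geq2$ and one player contributes more than half of $d$.

Zero-sum games and team games form null sets and violate the rank condition of Sec. 5, so they need a separate analysis. All the continuity statements are local in $b$, and give no uniform control as the players become perfectly rational. Finally, Def. 1 conditions on the value of the rationality map. Weighting $\mathscr I_b$ by surface area instead would give a different posterior, whose thresholds may differ.
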